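# Multichannel Deconvolution below the Nyquist Rate: Minimax Rates and the Allocation of Long-Range Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is observed through $M$ blurring kernels, each on the same grid of $N^D$ points, with Gaussian errors that have long memory within each channel. For a fixed total $n=MN^D$, many short channels weaken the effect of the memory, but they alias the signal. The existing minimax theory leaves aliasing out. We include it and determine the minimax quadratic risk over Besov balls, for piecewise smooth kernels on the circle and for out-of-focus kernels in dimension $D\ge2$. Above the Nyquist frequency the memory has no effect, and the usual degree of ill-posedness is replaced by a second one: the order of the roughest singularity of the kernel that moves from channel to channel. Kernels that the existing theory cannot tell apart therefore have polynomially different rates. A two-stage wavelet estimator, which reconstructs beyond the Nyquist frequency, attains these rates and adapts to the smoothness at a logarithmic cost. We then find the best allocation of the observations among the channels. On the circle we give a necessary and sufficient condition for it to remove the whole polynomial cost of long memory.

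**AMS Subject Classifications:** 62G05 (primary), 62C20, 62K05, 62M10, 94A20 (secondary)

**Keywords and Phrases:** aliasing, Besov spaces, boxcar kernel, long-range dependence, Meyer wavelets, minimax risk, multichannel deconvolution, optimal design, super-resolution.

## 1. Introduction

Let $T^D=(\mathbb R/\mathbb Z)^D$. An unknown real function $f$ on $T^D$ is to be recovered from

$$y(u_l,t_i)=\int_{T^D}g(u_l,t_i-x)f(x)\,dx+\xi_{li},\qquad l=1,\dots,M,\quad i\in\{1,\dots,N\}^D. \tag{1.1}$$

The kernel $g$ is known, the channels $u_l$ lie in $U=[a,b]$, $t_i=i/N$, and $N\ge4$ is a power of two. There are $n=MN^D$ observations.

**Assumption A1.** The fields $(\xi_{li})_{i\in\mathbb Z^D}$, $l=1,\dots,M$, are independent, centered, stationary and Gaussian. For some $0\le d<1/2$ and $0<K_1\le K_2$, their spectral densities satisfy
$$K_1|\omega|^{-2d}\le\varphi_l(\omega)\le K_2|\omega|^{-2d},\qquad \omega\in[-\pi,\pi]^D.$$

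For $D=1$, model (1.1) was studied with independent errors by Pensky and Sapatinas (2009, 2010), and with long-range dependence (LRD) by Benhaddou, Kulik, Pensky and Sapatinas (2013), cited below as BKPS. A central question in BKPS is how the risk depends on the division of the observations among the channels. LRD favors many short channels, because errors in different channels are independent.

Aliasing pulls in the opposite direction. Write $f_m$ and $g_m(u)$ for Fourier coefficients, and $m'\equiv m$ for congruence modulo $N\mathbb Z^D$. The discrete Fourier transform of the data is

$$y_m(u_l):=N^{-D}\sum_i y(u_l,t_i)e^{-2\pi\mathrm i\, m\cdot t_i}=\sum_{m'\equiv m}g_{m'}(u_l)f_{m'}+z_{lm}, \tag{1.2}$$

where $z_{lm}$ is the transform of the errors. The papers above keep only the term $m'=m$. The continuous-time LRD models of Wang (1997), Wishart (2013) and Kulik, Sapatinas and Wishart (2015) have no grid.

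The omitted terms matter. With the boxcar kernel, the function $cN^{-s}\sin(2\pi Nx)$ has smoothness $s$ and produces the same data as $f=0$. No estimator can therefore have risk below the order $N^{-2s}$. The upper bound in Example 2 of BKPS, stated for $M=n^\theta$ with any $\theta\in(0,1)$, is incompatible with this when $\theta$ is close to one.

Yet aliased frequencies need not be lost, since different channels weight them differently. This idea goes back to the generalized sampling theorem of Papoulis (1977). It underlies super-resolution from differently blurred images (Elad and Feuer, 1997; Fu et al., 2026) and dynamical sampling (Aldroubi, Davis and Krishtal, 2013). Those works treat band-limited or discrete signals. For direct observations, the limit imposed by a grid is described by Cai and Yuan (2011) and DeVore et al. (2025). We know of no minimax theory that says how far blurring allows one to pass this limit.

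This paper provides such a theory. Let $f$ lie in a Besov ball $B^s_{p,q}(A)$ and put

$$p'=\min(p,2),\qquad \kappa=2/p'-1,\qquad s^*=s-D\kappa/2 .$$

Let $W(n,\nu)$ be the classical white noise rate for degree of ill-posedness $\nu$, recalled in (4.2). We show that the minimax risk has the order of
$$W(n,\nu)+W(nN^{-2d},\nu-d)$$
plus an aliasing term. The aliasing term is governed by the singularities of $g(u,\cdot)$ that move with $u$. Four cases are shown below.

| Kernel | Example | Aliasing term |
|---|---|---|
| $D=1$, no singularity moves | exponential | $N^{-2s^*}$ |
| $D=1$, even, roughest singularity moves | boxcar | $N^{-2s}$ |
| $D=1$, only one singularity moves, and it is the roughest | one-sided boxcar | none |
| $D\ge2$, singular on a sphere of radius $u$ | out-of-focus blur | $N^{-2s+(D-1)\kappa}$ |

The first three examples all have $\nu=1$. If the moving singularities are smoother than the fixed ones, an intermediate rate appears. The lower bounds hold for every choice of channels, so we can also optimize over the design. For the boxcar and $p<2$, the best design removes the effect of LRD, and it does so by sampling each channel below the resolution at which $f$ is reconstructed.

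Two ideas in the proofs come from elsewhere. That aliasing does little harm to a sparse signal when it is spread out is familiar in compressed sensing (Lustig, Donoho and Pauly, 2007). That functions odd under a reflection escape spherical means is the obstruction studied by Agranovsky and Quinto (1996).

Section 2 describes the errors and the kernels, and Section 3 constructs the estimator. Sections 4 and 5 give the lower and upper bounds. Section 6 solves the allocation problem. Examples and a discussion follow in Sections 7 and 8, and the proofs are in Section 9.

## 2. Long-Range Dependent Errors and Moving Singularities

Constants $c,C$ do not depend on $M$, $N$, the channels or $f$. We write $\langle m\rangle=\max(1,|m|)$ and $\operatorname{avg}F=M^{-1}\sum_lF(u_l)$.

Assumption A1 covers fractional ARIMA errors and fractional Gaussian noise. It replaces the condition of BKPS that all eigenvalues of the covariance matrix $\Sigma_l$ of $(\xi_{li})_i$ have order $N^{2d}$. For $d>0$ no fixed stationary sequence satisfies that condition, because the smallest eigenvalue is at most the variance. We use the following bounds instead.

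**Lemma 1.** *Let Assumption A1 hold.*

*(a) Every vector $h$ on the grid satisfies $h^T\Sigma_l^{-1}h\le C|h|^2$. If $h$ consists of the values of a trigonometric polynomial with frequencies $|m|_\infty\le K$, where $K\ge1$, then $h^T\Sigma_l^{-1}h\le C(K/N)^{2d}|h|^2$.*

*(b) Let $X=M^{-1}\sum_l\sum_\rho v_l(\rho)z_{l\rho}$, where $\rho$ runs over $(\mathbb Z/N\mathbb Z)^D$, and put $E_\rho=M^{-1}\sum_l|v_l(\rho)|^2$. Fix $\beta>1$ with $2d\beta/(\beta-1)<D$. Suppose that, for some $\bar E>0$ and $0<t\le1$,*
$$N^{-D}\sum_\rho(E_\rho/\bar E)^k\le Ct^D,\qquad k\in\{1,\beta\}.$$
*Then $\mathbb E|X|^2\le CM^{-1}\bar E\,t^{D-2d}$.*

We consider two classes of kernels.

**Assumption A2.** One of the following holds.

**(I) Piecewise smooth kernels, $D=1$.** Here
$$g(u,x)=\sum_{r=1}^RG_r(u,x-x_r(u)),$$
where the *break points* $x_r$ are in $C^\infty(U)$. Each $G_r$ is real and $1$-periodic in $x$, and its restriction to $U\times(0,1)$ extends to a $C^\infty$ function on $U\times[0,1]$.

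Let $c_{rk}(u)$ be the jump of $\partial_x^{k-1}G_r(u,\cdot)$ at $0$. The *order* of $x_r$ is the least $k$ with $c_{rk}\not\equiv0$. A break point *moves* if it is not constant. Let $\nu<\infty$ be the smallest order of a break point, and let $\mu\ge\nu$ be the smallest order of a moving one. If none moves, put $\mu=\infty$. Otherwise we require that $\mu<\infty$ and that, on some open interval, a break point $x_1$ of order $\mu$ satisfies
$$c_{1\mu}\ne0,\qquad x_1'\notin\{0,x_2',\dots,x_R'\}.$$

**(II) Out-of-focus kernels, $D\ge2$.** The coefficients $g_m(u)$ are real and depend on $m$ only through $|m|$. For some $\nu>D/2$,
$$g_m(u)=\sum_\pm\alpha_\pm(m,u)e^{\pm2\pi\mathrm i u|m|},\qquad|\partial_u^k\alpha_\pm(m,u)|\le C_k\langle m\rangle^{-\nu}\quad(k\ge0),$$
and $|\alpha_+(m,u)|\ge c|m|^{-\nu}$ for large $|m|$. In this case we put $\mu=\nu$.

The last condition in (I) says that no other singularity moves in parallel with $x_1$. We call $g$ *even* if $g_m$ is unchanged when the first coordinate of $m$ changes sign. Kernels of class (II) are even.

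The upper bounds also require that $\nu$ is the degree of ill-posedness of the continuous model of Pensky and Sapatinas (2009).

**Assumption A3.** $\int_U|g_m(u)|^2du\ge c\langle m\rangle^{-2\nu}$ for all $m\in\mathbb Z^D$.

## 3. The Estimation Algorithm

Take equispaced channels $u_l=a+(b-a)l/M$. Let $\psi_{jk}$, $j\ge0$, be the periodized tensor-product Meyer basis (Meyer, 1992), with the constant function included in level $0$. Level $j$ contains a number of functions of order $2^{jD}$. Their Fourier coefficients satisfy $|\psi_{mjk}|\le2^{-jD/2}$ and vanish outside
$$C_j=\{m:\ 2^j/3\le|m|_\infty\le2^{j+2}/3\},$$
where $0$ is added to $C_0$. Put $b_{jk}=\int f\psi_{jk}$.

Call level $j$ *low* if $2^j\le N/4$ and *high* otherwise. Define

$$\sigma_j^2=\begin{cases}n^{-1}2^{2j\nu}(N/2^j)^{2d},& j\text{ low},\\[2pt] n^{-1}2^{2j\mu},& j\text{ high},\end{cases} \tag{3.1}$$

with $\sigma_j=\infty$ at high levels if $\mu=\infty$. Let $J_1$ and $J_2$ be the largest integers such that
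$$2^{J_1}\le\min\{N/4,\ n^{1/(2\nu+D)}\},\qquad 2^{J_2}\le n^{1/(2\mu+D)} .$$
In case (II) we also require $2^{J_2}\le N^{2D/(2D-1)}$.

Given estimates $\hat f_m$ and thresholds $\lambda_j$, we form

$$\hat b_{jk}=\operatorname{Re}\sum_{m\in C_j}\hat f_m\overline{\psi_{mjk}},\qquad \tilde b_{jk}=\operatorname{sign}(\hat b_{jk})(|\hat b_{jk}|-\lambda_j)_+ . \tag{3.2}$$

The high levels are estimated first.

**Step 1: high levels $j\le J_2$.** If there are none, put $\hat f^{\rm hi}=0$.

In case (I), shrink the interval in Assumption A2 to a compact interval $U_0$ on which each $x_r$ is either constant or has a nonvanishing derivative. In case (II), put $U_0=U$. Fix a smooth $\chi\ge0$, supported in the interior of $U_0$, with $\int\chi=b-a$. Define

$$w_m^\circ(u)=\begin{cases}\chi(u)\,c_{1\mu}(u)^{-1}(2\pi\mathrm i m)^\mu e^{2\pi\mathrm i mx_1(u)}&\text{in case (I)},\\[2pt] \chi(u)\,\alpha_+(m,u)^{-1}e^{-2\pi\mathrm i u|m|}&\text{in case (II)}.\end{cases}$$

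Put $w_m=w_m^\circ/\operatorname{avg}(w_m^\circ g_m)$ and $\hat f_m=\operatorname{avg}(w_my_m)$. Although $y_m$ is periodic in $m$, the filter $w_m$ is not: it selects one alias by the way it oscillates across the channels. Let $\hat f^{\rm hi}=\sum\tilde b_{jk}\psi_{jk}$, summed over these levels.

**Step 2: levels $j\le J_1$.** Put $\tau(m)=\operatorname{avg}|g_m|^2$ and $w_m=\overline{g_m}/\tau(m)$. Subtract the estimated aliases:
$$\hat f_m=\operatorname{avg}\Big[w_m\Big(y_m-\sum_{m'\equiv m,\ m'\ne m}g_{m'}\hat f^{\rm hi}_{m'}\Big)\Big].$$
The final estimator is
$$\hat f=\hat f^{\rm hi}+\sum_{j\le J_1}\sum_k\tilde b_{jk}\psi_{jk}.$$

## 4. Minimax Lower Bounds for the $L^2$-Risk

For $1\le p,q\le\infty$, let $B^s_{p,q}(A)$ be the set of $f$ for which the sequence $2^{j(s+D/2-D/p)}\|b_{j\cdot}\|_p$ has $\ell^q$ norm at most $A$. Let
$$R_n=\inf_{\tilde f}\ \sup_{f\in B^s_{p,q}(A)}\mathbb E\|\tilde f-f\|_2^2 ,$$
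where the infimum is over all estimators based on (1.1).

For $K\ge1$ and $\sigma>0$, put $\delta=K^{-s^*}$, $\eta=K^D(\sigma/\delta)^{p'}$ and $\ell=1+\ln_+\eta$. Define

$$\varrho(K,\sigma)=\min\big\{K^D\sigma^2,\ \ \delta^{p'}(\sigma^2\ell)^{1-p'/2},\ \ \delta^2\big\},\qquad \varrho(K,\infty)=\delta^2. \tag{4.1}$$

This is the order of the minimax risk over an $\ell^{p'}$ ball in white noise (Donoho and Johnstone, 1994). It is nondecreasing in $\sigma$ and equals $\delta^2$ for $\sigma\ge\delta$. It changes by a bounded factor when $K$ and $\sigma$ do. The classical rate is

$$W(n,\nu):=\max_{j\ge0}\varrho(2^j,2^{j\nu}n^{-1/2})\asymp\begin{cases}n^{-2s/(2s+2\nu+D)},& s^*>\nu\kappa,\\[2pt] (\ln n/n)^{s^*/(s^*+\nu)},& s^*<\nu\kappa.\end{cases} \tag{4.2}$$

When $s^*=\nu\kappa$, both expressions hold up to a logarithmic factor.

Write $\varrho_j=\varrho(2^j,\sigma_j)$, and let $\delta_j,\eta_j$ be the corresponding values of $\delta,\eta$. Put
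$$\Psi_n=\max_{j\ge0}\varrho_j,\qquad H_n=\max_{j\text{ high}}\varrho_j,\qquad \Phi_N=N^{-2s^*-\kappa}=N^{-2s+(D-1)\kappa}.$$
The first line of (3.1), if extended to high levels, is at most a constant times the second. Also $\sigma_j\ge2^{j\nu}n^{-1/2}$ for all $j$. Hence

$$\Psi_n\asymp W(nN^{-2d},\nu-d)+H_n,\qquad \Psi_n\ge W(n,\nu). \tag{4.3}$$

If $\mu=\infty$, then $H_n\asymp N^{-2s^*}$. If $\mu=\nu$, then $H_n\le W(n,\nu)$.

**Theorem 1.** *Let Assumptions A1 and A2 hold, and let $s^*>D/2$. Let $M$, $N$ and $u_1,\dots,u_M\in U$ be arbitrary.*

*(a) If $\mu<\infty$, then $R_n\ge c\Psi_n$. If $\mu=\infty$, this holds with any fixed integer $L\ge\nu$ in place of $\mu$ in (3.1). Consequently it holds with $\mu=\infty$ whenever $N\ge n^{\theta_0}$, for any fixed $\theta_0>0$.*

*(b) If $g$ is even, then $R_n\ge c\Phi_N$.*

## 5. Minimax Upper Bounds for the $L^2$-Risk

In this section Assumptions A1–A3 hold, the channels are equispaced, and

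$$s^*>D-\tfrac12,\qquad N\ge N_0,\qquad M\ge M_0\min\{N,\ n^{1/(2\nu+D)}\}, \tag{5.1}$$

where $N_0$ and $M_0$ are large constants. For $D=1$ the first condition is the usual $s>1/p'$. For the boxcar, the last one follows from $M\ge M_0n^{1/3}$, a condition of the type used by Pensky and Sapatinas (2010) and BKPS. It serves only to ensure that

$$\tau(m)\ge c\langle m\rangle^{-2\nu}\quad\text{for }|m|_\infty\le2^{J_1+2}/3, \tag{5.2}$$

and it can be dropped whenever (5.2) holds.

Let $f^{\rm hi}$ be the part of $f$ on the high levels. The next two lemmas decompose the coefficient estimates as
$$\hat b_{jk}=b_{jk}+Z_{jk}+B_{jk},$$
where $Z_{jk}$ is centered Gaussian. The constant $C_*$ depends only on $g$, $d$, $K_2$ and the construction in Section 3.

**Lemma 2.** *On the high levels $j\le J_2$, we have $\operatorname{Var}Z_{jk}\le C_*^2\sigma_j^2$ and, uniformly over $B^s_{p,q}(A)$,*
$$\sum_{j,k}B_{jk}^2\le C\big(\Phi_N+2^{-2s^*J_2}\big).$$
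*In case (I) with only one moving break point, $\Phi_N$ may be replaced by $N^{-L}$ for any fixed $L$.*

**Lemma 3.** *On the levels $j\le J_1$, we have $\operatorname{Var}Z_{jk}\le C_*^2\sigma_j^2$ and*
$$\sum_{j,k}B_{jk}^2\le C\|\hat f^{\rm hi}-f^{\rm hi}\|_2^2 .$$

We use two choices of thresholds. The *tuned* thresholds are $\lambda_j=\infty$ if $\varrho_j=\delta_j^2$, and $\lambda_j=C_*\sigma_j(2\ln_+\eta_j)^{1/2}$ otherwise. The *adaptive* thresholds are $\lambda_j=C_*\sigma_j(2\ln n)^{1/2}$. With the latter, $\hat f$ does not depend on $s,p,q$ or $A$.

**Theorem 2.** *With the tuned thresholds,*
$$\sup_{f\in B^s_{p,q}(A)}\mathbb E\|\hat f-f\|_2^2\le C\Big(\sum_{j\ge0}\varrho_j+\Phi_N\Big).$$
*With the adaptive thresholds, the same bound holds with an extra factor $\ln n$. In case (I) with at most one moving break point, $\Phi_N$ may be replaced by $N^{-L}$ for any fixed $L$.*

*Moreover, $\sum_j\varrho_j\le C\Psi_n\ln n$ always. The logarithm can be removed if $s^*\ne(\nu-d)\kappa$ and either $\mu=\infty$ or $s^*\ne\mu\kappa$.*

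Together, the two theorems give the minimax rate.

**Corollary 1.** *Assume in addition that $N\ge n^{\theta_0}$ for some fixed $\theta_0>0$, and exclude the two critical values of $s^*$ in Theorem 2.*

*(a) If $g$ is even, then*
$$R_n\asymp W(nN^{-2d},\nu-d)+H_n+N^{-2s+(D-1)\kappa}.$$

*(b) If $D=1$, and either at most one break point moves or $N^{2s+2\mu+1}\ge n$, then*
$$R_n\asymp W(nN^{-2d},\nu-d)+H_n .$$

*At the critical values, these relations hold up to a factor $\ln n$.*

The table in Section 1 follows from Corollary 1 and (4.3). The term $H_n$ is explicit in the remaining cases too. Let $D=1$, $\mu<\infty$ and $\gamma=p'(s^*-\mu\kappa)$. If $N^{2s+2\mu+1}\le n$, then $H_n\asymp W(n,\mu)$. Otherwise, with $\ell=1+\ln(N^{2s+2\mu+1}/n)$,

$$H_n\asymp\begin{cases}\min\{N^{-2s^*},\ N^{-\gamma}(\ell/n)^{1-p'/2}\},&\gamma>0,\\[2pt] \min\{N^{-2s^*},\ (\ln n/n)^{s^*/(s^*+\mu)}\},&\gamma<0.\end{cases} \tag{5.3}$$

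When $\gamma=0$, both expressions hold up to a logarithmic factor.

## 6. The Optimal Allocation

Let $R_n^*$ be the infimum of the minimax risk over all designs with $n$ observations. That is, we choose $N$, put $M=\lfloor n/N^D\rfloor$, and choose the channels. The benchmark is the exponent of $W(n,\nu)$,
$$e_W=\min\Big\{\frac{2s}{2s+2\nu+D},\ \frac{s^*}{s^*+\nu}\Big\}.$$
For $0<t\le s$, put
$$e(t)=\frac{2s}{2s+2\nu+D+2d\,(s/t-1)} .$$
For $D=1$, put $e_\infty=0$ and, if $\mu<\infty$,
$$e_\mu=\begin{cases}\dfrac{2s\,[\gamma+d(2-p')]}{\gamma(2s+2\nu+1-2d)+4sd},&\gamma>0,\\[10pt] \dfrac{s^*}{s^*+\mu},&\gamma\le0.\end{cases}$$

**Theorem 3.** *Let Assumptions A1–A3 hold, and let $s^*>D-1/2$. Then $R_n^*=n^{-e^*}$ up to a power of $\ln n$, where*
$$e^*=\begin{cases}\min\{e_W,\ \max(e(s^*),e_\mu)\},&D=1,\\[2pt] \min\{e_W,\ e(s^*+\kappa/2)\},&D\ge2.\end{cases}$$
*This rate is attained by $\hat f$ with equispaced channels and $N\asymp n^\theta$, for some $\theta$ between $1/(2s+2\nu+D)$ and $1/(2s^*+2\nu)$.*

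*For $D=1$, we have $e^*=e_W$ if and only if at least one of the following holds:*
$$d=0,\qquad p\ge2,\qquad \mu=\nu,\qquad s^*\le(\nu-d)\kappa .$$

Thus, on the circle, the design can remove the polynomial cost of LRD for every Besov ball in our range when a roughest singularity of the kernel moves. Otherwise, if $d>0$, a loss remains for all sufficiently smooth balls with $p<2$.

## 7. Illustrative Examples

Throughout, $U\subset(0,1/2)$ and the kernels are periodized. Assumption A3 follows in each example from the behavior of $g_m$ for large $|m|$, since each $g_m$ is a nonzero analytic function of $u$.

**Example 1 (three kernels with $\nu=1$).** Consider
$$u^{-1}e^{-x/u}\,\mathbb I(x>0),\qquad \mathbb I(|x|<u),\qquad \mathbb I(0<x<u).$$
The first has $\mu=\infty$ and the others have $\mu=1$. To put them in the form (I), use the sawtooth $S(x)=1/2-\{x\}$; for instance, $\mathbb I(0<x<u)=u+S(x)-S(x-u)$. The second kernel also arises when the initial speed of a wave is recovered from $N$ sensors at $M$ times.

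Take $p=1$ and $s=2$, and put $r_n=n^{-4/7}+(nN^{-2d})^{-4/(7-2d)}$. The three minimax risks have the orders
$$r_n+N^{-3},\qquad r_n+N^{-4},\qquad r_n .$$
With independent errors, the rate $n^{-4/7}$ requires $N\gtrsim n^{4/21}$ for the first kernel and $N\gtrsim n^{1/7}$ for the second. For the third, any positive power of $n$ is enough.

With LRD, one long channel cannot give an exponent better than $4(1-2d)/(7-2d)$, which is about $0.13$ for $d=0.4$. The best allocation gives $4/(7+2d/3)$ for the first kernel and $4/7$ for the others.

For the boxcar with $d>0$, the rate $n^{-4/7}$ is attained only when $N\asymp n^{1/7}$. An estimator limited to the Nyquist band then has risk at least of order $N^{-3}=n^{-3/7}$. Reconstruction beyond that band is therefore necessary for optimality.

**Example 2 (two degrees of ill-posedness).** The ramp $(u-x)\,\mathbb I(0<x<u)$ has a fixed jump and a moving kink, so $\nu=1$ and $\mu=2$. Take $p=1$ and $s=3$. Then $H_n\asymp n^{-6/11}$ for $N\le n^{1/11}$. For larger $N$,
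$$H_n\asymp\min\Big\{\Big(\frac{1+\ln(N^{11}/n)}{nN}\Big)^{1/2},\ N^{-5}\Big\}.$$
This term is the minimax rate for $n^{\theta_0}\le N\le n^{1/9}$, whatever the value of $d$.

**Example 3 (out-of-focus blur).** Let $g(u,\cdot)$ be the uniform density on the ball of radius $u$. Then $g_m(u)$ is a constant multiple of $(u|m|)^{-D/2}J_{D/2}(2\pi u|m|)$. Splitting the Bessel function into Hankel functions gives (II) with $\nu=(D+1)/2$.

For images, with $D=2$, $p=1$ and $s=3$,
$$R_n\asymp n^{-6/11}+(nN^{-2d})^{-6/(11-2d)}+N^{-5},\qquad e^*=\frac{6}{11+2d/5}.$$
Direct sampling on the same grid cannot beat $N^{-2s^*}=N^{-4}$. The least favorable functions for direct sampling are spikes. Varying the focus replaces them by thin tubes that run along a grid line.

## 8. Discussion

The degree of ill-posedness $\nu$ describes a multichannel experiment only up to the Nyquist frequency. Beyond it, the precision depends on the moving singularities and on the symmetry of the kernel, and the memory parameter drops out.

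We have used one memory parameter for all channels. Theorem 1 needs only the lower bound in Assumption A1, and Theorem 2 needs only the upper bound on the channels it uses. Suppose that $d_l=d(u_l)$ for a continuous function $d(\cdot)<1/2$, as in Example 2 of BKPS. Suppose also that Assumptions A2 and A3 hold on every subinterval, as they do in Section 7. Then the exponents are those above with $d=\min_ud(u)$. To see this, apply Theorem 2 with $d+\varepsilon$ to the channels in a small interval around the minimizer.

Some cases are not settled here. For kernels on the circle that are not even and have several moving break points, our bounds need not match when $N^{2s+2\mu+1}<n$. By the proof of Theorem 3, such allocations never improve on the optimal exponent. We have not treated singularities of fractional order on the circle, or adaptation to unknown $d$. The upper bound also does not cover a bounded number of boxcar channels, for which (5.2) fails.

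## 9. Proofs

### 9.1. Proof of the Statement in Section 2

**Proof of Lemma 1.** (a) Let $\tilde h\in\ell^2(\mathbb Z^D)$ be any extension of $h$, with Fourier transform $H$. For $v$ supported on the grid, with transform $V$, we have
$$v^Th=(2\pi)^{-D}\int V\overline H,\qquad v^T\Sigma_lv=\int|V|^2\varphi_l .$$
The Cauchy–Schwarz inequality gives
$$h^T\Sigma_l^{-1}h=\sup_v\frac{(v^Th)^2}{v^T\Sigma_lv}\le C\int|H(\omega)|^2|\omega|^{2d}d\omega .$$
Extension by zero proves the first bound.

For the second, extend $h$ periodically and multiply it by $\zeta(i/N)$, where $\zeta$ is Lipschitz, compactly supported and equal to one on $[0,1]^D$. Then $|\tilde h|\le C|h|$. By the discrete Parseval identity, the first differences satisfy $|\nabla\tilde h|\le C(K/N)|h|$. By Hölder's inequality, the last integral is at most $C|\tilde h|^{2-2d}|\nabla\tilde h|^{2d}$.

(b) Write $X=M^{-1}\sum_{l,i}a_{li}\xi_{li}$ and $V_l(\omega)=\sum_ia_{li}e^{\mathrm i\,\omega\cdot i}$. Then $V_l(2\pi\rho/N)=v_l(\rho)$. With $F=M^{-1}\sum_l|V_l|^2$, independence of the channels gives
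$$\mathbb E|X|^2\le K_2M^{-1}\int F(\omega)|\omega|^{-2d}d\omega .$$

We use Marcinkiewicz's inequality (Zygmund, 1959, Chapter X, §7). It states that a polynomial $P$ of degree less than $N$ satisfies, for $1<r<\infty$,
$$\int_{-\pi}^{\pi}|P(e^{\mathrm i\omega})|^rd\omega\le C_rN^{-1}\sum_{\rho=1}^N|P(e^{2\pi\mathrm i\rho/N})|^r .$$
Apply it in each variable to $\sum_l\zeta_lV_l$, with independent standard complex normal $\zeta_l$, and take expectations. This yields
$$\int F^k\le CN^{-D}\sum_\rho E_\rho^k\le C\bar E^kt^D,\qquad k\in\{1,\beta\}.$$
The region $|\omega|>t$ contributes at most $t^{-2d}\int F\le C\bar Et^{D-2d}$ to $\int F|\omega|^{-2d}$. By Hölder's inequality, the region $|\omega|\le t$ contributes at most $C\bar E\,t^{D/\beta}\,t^{D(1-1/\beta)-2d}$. $\square$

### 9.2. Proof of the Minimax Lower Bounds for the $L^2$-Risk

In case (I), integration by parts gives

$$g_m(u)=\sum_r\alpha_r(m,u)e^{-2\pi\mathrm i mx_r(u)},\qquad|\partial_u^k\alpha_r(m,u)|\le C_k\langle m\rangle^{-\nu}. \tag{9.1}$$

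If $x_r$ moves, the bound holds with $\mu$ in place of $\nu$, and

$$\alpha_r(m,u)=c_{r\mu}(u)(2\pi\mathrm i m)^{-\mu}+O(|m|^{-\mu-1}). \tag{9.2}$$

In both classes, $|g_m(u)|\le C\langle m\rangle^{-\nu}$.

For a function $\psi$, let $h_l$ be the vector of values of $g(u_l,\cdot)*\psi$ on the grid, and put $I(\psi)=\sum_lh_l^T\Sigma_l^{-1}h_l$. The Kullback divergence between the laws of the data under $f$ and $f+\psi$ is $I(\psi)/2$.

**Wavelets that carry little information.** Fix $j$ and put $K=2^j$. We first find an orthonormal family $\mathcal F$ of at least $cK^D$ wavelets of level $j$ such that

$$I(\psi)\le C\sigma_j^{-2}\qquad(\psi\in\mathcal F). \tag{9.3}$$

*Low levels.* The frequencies of a Meyer wavelet satisfy $|m|_\infty\le N/3$, so none are aliased and $|h_l|^2\le CN^DK^{-2\nu}$. Lemma 1(a) gives (9.3) for the whole level.

*High levels, case (II).* By Bessel's inequality, for all $u$ and $t$,
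$$\sum_k|g(u,\cdot)*\psi_{jk}(t)|^2\le\sum_{m\in C_j}|g_m(u)|^2\le CK^{D-2\nu}.$$
Summing over the $n$ design points and using Lemma 1(a), we get $\sum_kI(\psi_{jk})\le CnK^{D-2\nu}$. So at least half of the wavelets satisfy (9.3).

*High levels, case (I).* Since $\varrho_j$ changes by a bounded factor between neighboring high levels, we may assume that $K\ge C_1N$ with $C_1$ large. Put $L=\mu$ if $\mu<\infty$. Use periodized Daubechies wavelets with regularity and number of vanishing moments greater than $\max(s,L)$. They define an equivalent Besov norm.

Write $g=g^{\rm fix}+g^{\rm mov}$ according to whether the break points move. Since $|g_m^{\rm mov}|\le C\langle m\rangle^{-\mu}$, the translates of $g^{\rm mov}(u,\cdot)$ are bounded in $B_{2,\infty}^{\mu-1/2}$. Thus
$$\sum_k|g^{\rm mov}(u,\cdot)*\psi_{jk}(t)|^2\le CK^{1-2\mu}.$$
For at least half of the indices $k$, the sum of squares over the design points is therefore at most $CnK^{-2\mu}$.

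Discard the wavelets whose support contains a point $t_i-x_r$ with $x_r$ fixed. There are at most $CN\le K/4$ of them. For the others, Taylor's formula and the vanishing moments give
$$|g^{\rm fix}(u_l,\cdot)*\psi_{jk}(t_i)|\le CK^{-L-1/2}.$$
By Lemma 1(a), at least $K/4$ wavelets satisfy $I(\psi)\le CnK^{-2L}$. This is (9.3), with $L$ in place of $\mu$ if $\mu=\infty$.

**Proof of Theorem 1(a).** Given $1\le k\le|\mathcal F|$, form $k$ disjoint blocks in $\mathcal F$, each of size $B=\lfloor|\mathcal F|/k\rfloor$. Independently in each block, draw one of the $2B$ functions $\pm\varepsilon\psi$ uniformly. Let $f$ be the sum of the draws.

Condition on all blocks but one. The remaining $2B$ hypotheses have mutual squared distances at least $2\varepsilon^2$, and mutual divergences at most $C\varepsilon^2/\sigma_j^2$. If $\varepsilon^2\le c\sigma_j^2\ln(2B)$, every test among them errs with probability at least $c$. This follows from Fano's lemma for large $B$ and from the two-point bound for bounded $B$ (Tsybakov, 2009, Chapter 2). The blocks span orthogonal spaces, so the Bayes risk is at least $ck\varepsilon^2$.

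The prior is supported by the Besov ball if $k^{1/p}\varepsilon\le cK^{-(s+D/2-D/p)}$. We take $\varepsilon=c\varepsilon_0$, with the following choices.

- If $p\ge2$ or $\eta_j\le1$, take $k=|\mathcal F|$ and $\varepsilon_0=\min(\sigma_j,K^{-s-D/2})$.
- If $p<2$ and $\eta_j>1$, take $\varepsilon_0=\min\{\delta_j,\sigma_j(1+\ln\eta_j)^{1/2}\}$ and $k=\min\{|\mathcal F|,\lfloor(\delta_j/\varepsilon_0)^p\rfloor\}$.

In the second case, $k\asymp(\delta_j/\varepsilon_0)^p$. If $\sigma_j\ge\delta_j$, then $\varepsilon_0\le\sigma_j$. Otherwise $k\le(\delta_j/\sigma_j)^p$, so $B\ge c\eta_j$. Both constraints thus hold in every case, and $k\varepsilon_0^2\ge c\varrho_j$.

Finally, let $\mu=\infty$ and $N\ge n^{\theta_0}$. For large $L$, we have $2^{jL}n^{-1/2}\ge\delta_j$ at all high levels, so $\varrho_j=\delta_j^2$ there. $\square$

**Proof of Theorem 1(b).** Write $x=(x^{(1)},x')$. If $p<2$ and $D\ge2$, let $P(x')$ be a product of Fejér kernels of degree $N$. Otherwise let $P=1$. Then $\|P\|_2^2/\|P\|_p^2\asymp N^{(D-1)\kappa}$. Put
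$$f(x)=cN^{-s}\sin(2\pi Nx^{(1)})\,P(x')/\|P\|_p .$$
All frequencies of $f$ have $|m|_\infty=N$. Its Besov norm is therefore at most $CN^s\|f\|_p\le A$ for small $c$, and $\|f\|_2^2\asymp\Phi_N$.

Since $g$ is even, $g(u,\cdot)*f$ is $\sin(2\pi Nx^{(1)})$ times a function of $x'$. It vanishes on the grid, so $f$ and $-f$ give the same law of the data. Hence $R_n\ge\|f\|_2^2$. $\square$

### 9.3. Proof of the Minimax Upper Bounds for the $L^2$-Risk

For $f\in B^s_{p,q}(A)$, we have $\|b_{j\cdot}\|_{p'}\le C\delta_j$, and the level-$j$ part of $f$ has $L^{p'}$ norm at most $C2^{-js}$. The Cauchy–Schwarz inequality on dyadic shells gives

$$\sum_m|f_m|\le C,\qquad\sum_{|m|>Q}|m|^{-\mu}|f_m|\le CQ^{D/2-s^*-\mu}. \tag{9.4}$$

The exponent conjugate to $p'$ is $2/(1-\kappa)$. So the Hausdorff–Young inequality gives

$$\big\|(f_m)_{Q/2<|m|\le Q}\big\|_{2/(1-\kappa)}\le CQ^{-s}. \tag{9.5}$$

We need two facts about oscillatory sums. Let $F=\alpha e^{2\pi\mathrm i\vartheta}$, where $\alpha$ is supported in $\operatorname{supp}\chi$ and is $O(1)$ together with each of its derivatives. Let $\vartheta$ be real, with each derivative of positive order $O(\Lambda)$. Then, for every $L$:

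- **(O1)** If $|\vartheta'|\ge c\Lambda$ on $\operatorname{supp}\chi$, then $\int F=O((1+\Lambda)^{-L})$.
- **(O2)** If $\Lambda/M$ is small enough, then $\operatorname{avg}F=(b-a)^{-1}\int F+O(M^{-L})$.

The first is repeated integration by parts. The second follows from Poisson's summation formula, with (O1) applied to each nonzero mode. Below, $L$ is arbitrarily large and may change from line to line.

In case (II) we must count aliases that lie on nearly the same sphere. Put $\pi(m,m')=(1+\big||m|-|m'|\big|)^{-2}$.

**Lemma 4.** *Let $D\ge2$ and $Q\ge cN$. For $|m'|\le Q$, let $T(m')$ be the sum of $\pi(m,m')$ over all $m\equiv m'$ with $m\ne m'$ and $|m|\le CQ$. Then*
$$\max_{m'}T(m')\le C(Q/N)^{D-1},\qquad\sum_{m'}T(m')\le C(Q/N)^DQ^{D-1}.$$

**Proof.** A spherical shell of thickness $N$ and radius at most $CQ$ contains at most $C(Q/N)^{D-1}$ points of $m'+N\mathbb Z^D$. Summing over such shells gives the first bound.

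For the second, fix $v=m-m'\ne0$. Then
$$\big||m'+v|-|m'|\big|\ge c\,\big|2v\cdot m'+|v|^2\big|/Q .$$
Sum first over the coordinate of $m'$ in which $v$ is largest, and then over the others. This gives
$$\sum_{m'}\pi(m'+v,m')\le CQ^{D-1}(1+Q/|v|).$$
Now sum over $v\in N\mathbb Z^D$ with $0<|v|\le CQ$. $\square$

**Proof of Lemma 2.** Put $K=2^{J_2}$. We may assume that $K\ge N/2$. Since $K^{2\mu+D}\le n$ and $\mu\ge1$,

$$M\ge K^{2\mu}(K/N)^D\ge cK^2. \tag{9.6}$$

The frequencies used in Step 1 satisfy $N/6\le|m|\le CK$, so $|m|/M$ is small when $N_0$ is large.

By (O1), (O2) and (9.2), we have $\operatorname{avg}(w_m^\circ g_m)=1+O(1/|m|)$. Indeed, the main term comes from $x_1$ or from $\alpha_+$. The other terms have the nonstationary phases $m(x_1-x_r)$ or $-2u|m|$. Thus $w_m$ is well defined, and the normalizing factor is bounded.

Put $\Gamma(m,m')=\operatorname{avg}(w_mg_{m'})$. By (1.2),
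$$\hat f_m=f_m+B_m+M^{-1}\sum_lw_m(u_l)z_{lm},\qquad B_m=\sum_{m'\equiv m,\ m'\ne m}\Gamma(m,m')f_{m'} .$$
Inserting this in (3.2) defines $B_{jk}$ and $Z_{jk}$. Bessel's inequality gives $\sum B_{jk}^2\le\sum_m|B_m|^2$.

*The variance.* Let $Q=2^j$. Apply Lemma 1(b) with $v_l(\rho)=\sum_{m\equiv\rho}\overline{\psi_{mjk}}\,w_m(u_l)$, $t=1$ and $\bar E=Q^{2\mu}N^{-D}$. Here
$$E_\rho\le Q^{-D}\sum_{\substack{m,m'\in C_j\\ m\equiv m'\equiv\rho}}|\operatorname{avg}(w_m\overline{w_{m'}})| ,$$
and each class has at most $C(Q/N)^D$ elements in $C_j$.

In case (I), (O1) and (O2) bound each summand by $CQ^{2\mu}(1+|m-m'|)^{-2}$. Hence $E_\rho\le C\bar E$.

In case (II), each summand is at most $CQ^{2\mu}\pi(m,m')$. Hence
$$E_\rho\le C\bar E(1+T_\rho),\qquad T_\rho=(N/Q)^D\sum_{m'\in C_j,\ m'\equiv\rho}T(m').$$
Lemma 4 gives $T_\rho\le C(Q/N)^{D-1}$ and $N^{-D}\sum_\rho T_\rho\le C(Q/N)^{D-1}/N$. Since $Q/N\le N^{1/(2D-1)}$,
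$$N^{-D}\sum_\rho T_\rho^2\le C(Q/N)^{2D-2}/N\le C .$$
We may take $\beta=2$, because $4d<D$.

In both cases, $\operatorname{Var}Z_{jk}\le CM^{-1}\bar E=C\sigma_j^2$.

*The bias.* We split $B_m$ into four parts. In case (I), a term of (9.1) is now called fixed if $x_r$ is constant on $U_0$, and moving otherwise. In case (II), both terms are moving. The moving terms have amplitudes $O(\langle m'\rangle^{-\mu})$.

**1. Fixed terms, for all $m'$.** The only oscillating factor is $e^{2\pi\mathrm i mx_1(u)}$. By (O1) and (O2), the contribution to $\Gamma(m,m')$ is $O(|m|^{-L})$, uniformly in $m'$. By (9.4), this part has $\ell^2$ norm $O(N^{-L})$.

**2. Moving terms with $|m'|>c_1M$,** where $c_1$ is a small constant. Their contribution to $\Gamma(m,m')$ is at most $CK^\mu|m'|^{-\mu}$. Each class contains at most $C(K/N)^D$ of the frequencies $m$. By (9.4) and (9.6), the squared $\ell^2$ norm of this part is at most
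$$CK^{2\mu}(K/N)^DM^{D-2s^*-2\mu}\le CM^{1+D-2s^*-2\mu}\le CK^{-2s^*}.$$
The last step uses $M\ge cK^2$ and $s^*+2\mu\ge D+1$.

For the remaining terms, $|m'|\le c_1M$. By (O2), we may replace averages by integrals. The resulting error has $\ell^2$ norm $O(N^{-L})$.

**3. Moving terms with $|m|/\langle m'\rangle\notin[1/C_2,C_2]$,** where $C_2$ is large. The phase has derivative at least $c(|m|+|m'|)$ in modulus. By (O1) and (9.4), this part has $\ell^2$ norm $O(N^{-L})$.

**4. Moving terms with $|m|$ and $|m'|$ comparable.** In case (I), the term $r=1$ has phase $(m-m')x_1$ and contributes $O(|m-m'|^{-L})$. Since $m-m'$ is a nonzero multiple of $N$, Young's inequality bounds its effect on the $\ell^2$ norm by $CN^{-L}\|f\|_2$. If only one break point moves, the proof is complete.

Otherwise, let $\Gamma'(m,m')$ denote what is left of $\Gamma(m,m')$. Fix a dyadic shell $Q/2<|m'|\le Q$; only $Q\ge cN$ can occur. Put
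$$S(m')=\sum_{m\equiv m',\ m\ne m'}|\Gamma'(m,m')|^2 .$$
We claim that, on this shell,

$$\max_{m'}S(m')\le C(Q/N)^{D-1},\qquad\sum_{m'}S(m')\le C(Q/N)^DQ^{D-1}. \tag{9.7}$$

In case (II), (O1) gives $|\Gamma'|\le C\pi(m,m')$, so (9.7) follows from Lemma 4.

In case (I), (9.2) gives $|\Gamma'|\le C\sum_{r\ne1}|I_r|+C/Q$, where the sum is over the moving terms and
$$I_r(m,m')=\int\chi\,\frac{c_{r\mu}}{c_{1\mu}}\,e^{2\pi\mathrm i(mx_1-m'x_r)}\,du .$$
Both $x_1$ and $x_1-x_r$ have nonvanishing derivatives on $U_0$. Taking each in turn as the variable of integration, we obtain from Bessel's inequality
$$\sup_{m'}\sum_{m\in\mathbb Z}|I_r(m,m')|^2\le C,\qquad\sup_v\sum_{m'\in\mathbb Z}|I_r(m'+v,m')|^2\le C .$$
Only $O(Q/N)$ differences $v=m-m'$ occur. The term $C/Q$ adds at most $C/(QN)$ to each $S(m')$. This proves (9.7).

For each $m$, apply the Cauchy–Schwarz inequality to its $O((Q/N)^D)$ aliases in the shell. Then use Hölder's inequality, (9.5) and (9.7). The squared $\ell^2$ norm of the contribution of the shell is at most
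$$\begin{aligned}
C(Q/N)^D\sum_{m'}|f_{m'}|^2S(m')&\le C(Q/N)^DQ^{-2s}\big(\max S\big)^{1-\kappa}\Big(\sum S\Big)^\kappa\\
&\le C\,\Phi_N\,(Q/N)^{2D-1-2s^*}.
\end{aligned}$$
By (5.1), the exponent of $Q/N$ is negative. Minkowski's inequality over the shells completes the proof. $\square$

**Proof of Lemma 3.** The derivative of $|g_m(u)|^2$ in $u$ is $O(\langle m\rangle^{1-2\nu})$. Therefore
$$\tau(m)\ge(b-a)^{-1}\int_U|g_m|^2-C\langle m\rangle^{1-2\nu}/M,$$
and (5.2) follows from Assumption A3 and (5.1).

The frequencies used in Step 2 satisfy $|m|_\infty\le N/3$, so they lie in distinct classes. For $m\in C_j$, the quantity $E_m$ of Lemma 1(b) is at most $2^{-jD}/\tau(m)\le C2^{j(2\nu-D)}$. It vanishes on the other classes. That lemma, with $t=2^j/N$, gives
$$\operatorname{Var}Z_{jk}\le CM^{-1}2^{j(2\nu-D)}(2^j/N)^{D-2d}=C\sigma_j^2 .$$

Every alias $m'\ne m$ has $|m'|_\infty\ge2N/3$, so $f_{m'}=f^{\rm hi}_{m'}$. The remaining error in $\hat f_m$ is thus
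$$B_m=\sum_{m'\equiv m,\ m'\ne m}\operatorname{avg}(w_mg_{m'})\,(f^{\rm hi}-\hat f^{\rm hi})_{m'} .$$
Here $|\operatorname{avg}(w_mg_{m'})|\le C\tau(m)^{-1/2}|m'|^{-\nu}\le C(N/|m'|)^\nu$. Since $2\nu>D$, the squares of these numbers have a bounded sum over each class. The Cauchy–Schwarz and Bessel inequalities give the claim. $\square$

**Proof of Theorem 2.** Soft thresholding is $1$-Lipschitz. Splitting $Z_{jk}$ into a part bounded by $\lambda_j$ and a remainder, we get
$$|\tilde b_{jk}-b_{jk}|\le\min(|b_{jk}|,2\lambda_j)+(|Z_{jk}|-\lambda_j)_++|B_{jk}| .$$
This inequality requires no independence. If $\lambda_j=C_*\sigma_jx$, the first two terms contribute to the risk at level $j$ at most

$$C\min\{2^{jD}\lambda_j^2,\ \delta_j^{p'}\lambda_j^{2-p'},\ \delta_j^2\}+C2^{jD}\sigma_j^2e^{-x^2/2}. \tag{9.8}$$

For the tuned thresholds, (9.8) is at most $C\varrho_j$. This is immediate if $\lambda_j=\infty$ or $\eta_j\le1$. Otherwise it follows from the identity $2^{jD}\sigma_j^2=\eta_j\delta_j^{p'}\sigma_j^{2-p'}$.

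For the adaptive thresholds, the first term of (9.8) is at most $C\varrho_j\ln n$. The second terms sum, over the estimated levels, to at most $CN^{2d}/n=C\varrho_0$.

A level that is not estimated costs at most $C\delta_j^2$. Suppose it is low with $2^{j(2\nu+D)}>n$, or high with $2^{j(2\mu+D)}>n$. Then $\sigma_j^2\ge2^{-jD}\ge\delta_j^2$, so $\delta_j^2=\varrho_j$.

The only other omitted levels occur in case (II) and have $2^j>N^{2D/(2D-1)}$. Since $2s^*>2D-1$, their total cost is at most $CN^{-2s^*-1}\le C\Phi_N$. The same reasoning bounds the term $2^{-2s^*J_2}$ in Lemma 2.

Lemma 2 now gives the stated bounds for $\mathbb E\|\hat f^{\rm hi}-f^{\rm hi}\|_2^2$. Lemma 3 transfers them to the low levels.

It remains to sum the $\varrho_j$. The levels with $2^j>n$ contribute $O(1/n)$, so the sum is at most $C\Psi_n\ln n$.

On the low range, and on the high range if $\mu<\infty$, $\sigma_j$ is proportional to $2^{j\nu'}$, with $\nu'=\nu-d$ or $\nu'=\mu$. The first entry of (4.1) grows geometrically and the third decays geometrically. The second is proportional to
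$$2^{-jp'(s^*-\nu'\kappa)}\,\ell_j^{1-p'/2},$$
where $\ell_j\ge1$ is nondecreasing with bounded increments. If $s^*\ne\nu'\kappa$, then, up to constants, $\varrho_j$ is the minimum of a geometrically increasing and a geometrically decreasing sequence. Its sum over the range is at most a constant times its largest term. For $\mu=\infty$, the high range is itself geometric. $\square$

**Proof of Corollary 1.** Combine Theorems 1 and 2 with (4.3). If $N\ge n^{\theta_0}$, then $N^{-L}\le1/n\le\Psi_n$ for large $L$. If $D=1$ and $N^{2s+2\mu+1}\ge n$, then
$$H_n\ge\varrho(N,N^{-s-1/2})=N^{-2s}=\Phi_N .$$

Formulas (4.2) and (5.3) follow from the description of $\varrho_j$ in the preceding proof. If the second entry of (4.1) decays, the maximum is at $\eta\asymp1$. If it grows, the maximum is at $\sigma^2\ell\asymp\delta^2$. When that level lies below the range considered, the maximum is at the start of the range. $\square$

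### 9.4. Proof of the Statement in Section 6

**Proof of Theorem 3.** Write $N=n^\theta$. Say that a quantity has exponent $e$ if it equals $n^{-e}$ up to powers of $\ln n$. Put
$$\theta_1=\frac1{2s+2\nu+D},\qquad\theta_2=\frac1{2s^*+2\nu},\qquad \mathcal L(\theta)=\frac{2s(1-2d\theta)}{2s+2\nu+D-2d}.$$
By (4.2), the exponent of $W(nN^{-2d},\nu-d)$ is
$$\min\Big\{\mathcal L(\theta),\ \frac{s^*(1-2d\theta)}{s^*+\nu-d}\Big\}.$$
The second entry is at least $e_W$ when $\theta\le\theta_2$.

Let $\mathcal H(\theta)$ be the exponent of $H_n$ if $D=1$, and of $H_n+\Phi_N$ if $D\ge2$. It is nondecreasing and at least $2s^*\theta$. By Theorem 1 and (4.3), no choice of channels gives an exponent larger than
$$\mathcal E(\theta)=\min\{e_W,\ \mathcal L(\theta),\ \mathcal H(\theta)\}.$$
When $\mu=\infty$ and $\theta<\theta_1$, we use instead the bound $\mathcal E(\theta_1)$. It follows from Theorem 1(a) with large $L$, applied at the high level $2^j\asymp n^{\theta_1}$.

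Since $\mathcal L(\theta_1)\ge e_W$ and $\mathcal H(\theta_2)\ge e_W$, the maximum of $\mathcal E$ is attained in $[\theta_1,\theta_2]$. On this interval (5.1) holds for large $n$, because $(D+1)\theta_2<1$. Also $\Phi_N\le CH_n$ there if $D=1$. Theorem 2 therefore attains $\mathcal E(\theta)$, and
$$e^*=\max_{\theta\ge\theta_1}\mathcal E(\theta).$$

For $0<t\le s$, the equation $\mathcal L(\theta)=2t\theta$ has its root in $[\theta_1,\infty)$, and the common value is $e(t)$. If $D\ge2$, then $H_n\le W(n,\nu)$, so $\mathcal H(\theta)$ may be replaced in $\mathcal E$ by $(2s^*+\kappa)\theta$. This gives the second formula.

If $D=1$ and $\theta\ge\theta_1$, then (5.3) gives $\mathcal H=\max\{2s^*\theta,\mathcal H_\mu\}$, where $\mathcal H_\infty=0$ and
$$\mathcal H_\mu(\theta)=\begin{cases}1-p'/2+\gamma\theta,&\gamma>0,\\[2pt] s^*/(s^*+\mu),&\gamma\le0.\end{cases}$$
For $\gamma>0$, direct substitution gives

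$$\mathcal L(\theta_1)-\mathcal H_\mu(\theta_1)=\theta_1(\mu-\nu)(2-p')\ge0, \tag{9.9}$$

and the two lines meet at height $e_\mu$. For $\gamma\le0$,
$$\mathcal H_\mu=e_\mu\le2s/(2s+2\mu+1)\le\mathcal L(\theta_1).$$
In either case $\max_{\theta\ge\theta_1}\min(\mathcal L,\mathcal H_\mu)=e_\mu$, which gives the first formula.

For the last assertion, let $D=1$. Since $s-s^*=\kappa/2$,
$$e(s^*)\ge\frac{2s}{2s+2\nu+1}\iff d\kappa=0,\qquad e(s^*)\ge\frac{s^*}{s^*+\nu}\iff s^*\le(\nu-d)\kappa .$$
If $\mu=\nu$, then $e_\mu=e_W$. Suppose finally that $\mu>\nu$ and $d\kappa>0$. If $\mu=\infty$ or $\gamma\le0$, then $e_\mu$ is strictly smaller than both entries of $e_W$. If $\gamma>0$, then $e_W=\mathcal L(\theta_1)$, inequality (9.9) is strict and $\mathcal L$ is strictly decreasing, so again $e_\mu<e_W$. $\square$
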